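\documentclass[12pt]{article}

\usepackage{amsfonts, amsthm, amssymb, amsmath, hyperref}
\usepackage[a4paper]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\tr}{\text{\rm tr}}
\newcommand{\id}{\text{\rm id}}
\newcommand{\clip}{\text{\rm clip}}
\newcommand{\Ent}{\text{\rm Ent}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bfy}{\mathbf{y}}
\newcommand{\eps}{\varepsilon}

\title{Limits of the Quantum Kernel Method\\ under Gate Noise of Unknown Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Beigi showed that the quantum kernel method tolerates depolarizing noise applied after the encoding, and suggested that other noise models behave similarly. We study noise \emph{inside} the encoding circuit. Here the unmodified method fails: on a two-qubit example its error does not vanish, whatever the number of labels and measurements. We therefore let the learner insert Pauli gates. Suppose that independent depolarizing or Pauli-flip errors occur at $L$ locations, with unknown, data-independent rates at most $p\le 1/2$. The learner has $N$ labels and $m$ SWAP-tests per pair of points, the test point included. The observable has operator norm at most $1$ and Hilbert--Schmidt norm at most $B$, where $B\geq\sqrt2$. Over black-box, possibly mixed-state encodings, we show that the optimal worst-case error is of order
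$$\min\Big\{1,\ \frac{B+pL}{\sqrt N}+\frac{B\gamma}{(Nm)^{1/4}}\Big\},$$
where $\gamma=e^{\Theta(pL)}$ is the cost of probabilistic error cancellation. The upper bound always holds, and the lower bound holds if $L\geq 8N$ or $m\leq N$. Thus not knowing the rates costs at most an additive term, quadratic in $pL$, in the number of labels. In contrast, for $p\le 1/8$, kernel ridge regression with any label-independent kernel and regularization needs $\Omega(e^{pL/8})$ labels to reach a small constant error.
\end{abstract}

\section{Introduction}

The quantum kernel method~\cite{SK19, Havlicek+19} learns functions of the form $f(x)=\tr(\rho_xO)$. Here $\rho_x$ is the output of an encoding circuit on input $x$, and $O$ is an unknown observable with $\|O\|\leq 1$. The learner receives labels $y_i=f(x_i)$ of $N$ independent samples. It estimates the \emph{kernel matrix} $K_{ij}=\tr(\rho_{x_i}\rho_{x_j})$ and runs ridge regression with a regularization parameter $\lambda>0$. The entries can be estimated by the SWAP-test, which on states $\rho,\sigma$ returns a sign with mean $\tr(\rho\sigma)$. We write $\bfy=(y_1,\dots,y_N)^T$ and $\lambda'=\max\{1,\lambda\}$, and $\|\cdot\|_2$ denotes the Hilbert--Schmidt norm.

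Huang et al.~\cite{Huang+21} bounded the error of this method when $K$ is known exactly. Wang et al.~\cite{Wang+21} included noise and finitely many measurements, and Beigi sharpened their analysis as follows.

\begin{theorem}\label{thm:Beigi} \emph{\cite{Beigi22}}
Suppose that the available states are $\tilde\rho_x=(1-p)\rho_x+pI/D$, where $D$ is the dimension and $0\le p<1$. Suppose that each kernel entry is estimated by $m\geq 8N\lambda^{-2}\log(2N/\delta)$ SWAP-tests. Then one can find $h$ such that, with probability at least $1-\delta$,
$$\E_x\big|h(x)-f(x)\big|\leq \mathcal O\left(\frac1{1-p}\sqrt{\frac{\lambda'\,\bfy^T(K+\lambda I)^{-1}\bfy}{N}}+\sqrt{\frac{\log 1/\delta}{N}}\right).$$
\end{theorem}

\begin{remark}\label{rem:Beigi}
The standard identity
\begin{align}\label{eq:ridge}
\bfy^T(K+\lambda I)^{-1}\bfy=\min_\Theta\ \Big\{\|\Theta\|_2^2+\frac1\lambda\sum_{i=1}^N\big(y_i-\tr(\rho_{x_i}\Theta)\big)^2\Big\}
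\end{align}
shows that $\bfy^T(K+\lambda I)^{-1}\bfy\leq B^2$ whenever $\|O\|_2\le B$. For $B\geq 1$ and the smallest permitted $\lambda$, the bound of Theorem~\ref{thm:Beigi} therefore becomes, up to logarithms,
\begin{align}\label{eq:Beigi-rate}
\frac{B}{1-p}\Big(\frac1{\sqrt N}+\frac1{(Nm)^{1/4}}\Big).
\end{align}
\end{remark}

\section{Our contribution}

Two comments accompany Theorem~\ref{thm:Beigi} in~\cite{Beigi22}. One is that the algorithm need not know the noise rate. The other is that similar results should hold for other noise models. We ask to what extent both can be true when errors occur between the gates of the encoding circuit.

\paragraph{The noise model.} Fix a group $G$ of $g\geq2$ Pauli operators on $w$ qubits, taken modulo phases. The full Pauli group gives depolarizing noise. A group of order two gives the Pauli flips from which Pauli--Lindblad models are built~\cite{Berg+23}. An encoding has the form
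$$\rho_x=\mathcal C_{x,L}\circ\cdots\circ\mathcal C_{x,1}(\sigma_x),$$
where $\sigma_x$ is a state and the $\mathcal C_{x,l}$ are arbitrary channels, which may add or discard qubits. Just before $\mathcal C_{x,l}$ there is a \emph{location} consisting of $w$ qubits. With probability $p_l$, independently of everything else, a uniformly random element of $G$ acts there. The rates $p_l\in[0,p]$ are unknown and do not depend on $x$, and $0<p\leq1/2$.

The learner may insert a \emph{pattern} $P=(P_1,\dots,P_L)\in G^L$, that is, apply $P_l$ at location $l$. We write $\tilde\rho_x^P$ for the resulting noisy state, and $I$ for the trivial pattern. Inserted Pauli gates and SWAP-tests are assumed to be noiseless.

\paragraph{The learning model.} Points $x_1,\dots,x_{N+1}$ are drawn independently from an unknown distribution, and the last one is the test point. The learner knows $G,L,p$ and a bound $B\geq\sqrt 2$ on $\|O\|_2$, and receives $y_1,\dots,y_N$. For each pair $1\le j\leq i\leq N+1$ it may run up to $m$ SWAP-tests on states $\tilde\rho_{x_i}^P,\tilde\rho_{x_j}^{P'}$, choosing the patterns adaptively. It has no other access to the encoding or to the points.\footnote{A learner who knows the gates can compute $K$ classically, so information-theoretic bounds require a black-box encoding. Seeing the names of the points would not help. All our hard distributions are uniform on finite sets, and the encoding can be composed with a random map from an arbitrarily large set of names.} It outputs a number $h$, and its \emph{error} is $\E|h-f(x_{N+1})|$, averaged over all randomness.

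Our first result is that without insertions no analogue of Theorem~\ref{thm:Beigi} holds.

\begin{theorem}\label{thm:example}
There are an encoding by two unitary gates on two qubits, and an observable with $\|O\|=1$ and $\|O\|_2=\sqrt2$, with the following property. If each gate is followed by depolarizing noise of rate $p$ on each qubit, then every learner that inserts no gates has error at least $p/2$, for all $N$ and $m$.
\end{theorem}

Now let $\mathcal E^*$ be the smallest error that a learner with insertions can guarantee over all encodings, distributions, rates $p_l\leq p$, and observables with $\|O\|\leq1$ and $\|O\|_2\leq B$. Put
$$c=\frac p{1-p},\qquad a=2\Big(1-\frac1g\Big),\qquad \gamma=(1+ac)^L.$$
The number $\gamma$ is the cost of probabilistic error cancellation~\cite{TBG17, Takagi21} when all rates are known to equal $p$. The following is our main theorem. All implied constants in this paper are absolute.

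\begin{theorem}\label{thm:main}
Let
$$\eps=\frac{B+pL}{\sqrt N}+\frac{B\gamma}{(Nm)^{1/4}}.$$
\begin{itemize}
\item[\rm (a)] $\mathcal E^*=\mathcal O(\min\{1,\eps\})$, and this is achieved with non-adaptive SWAP-tests.
\item[\rm (b)] $\mathcal E^*=\Omega\big(\min\{1,\ B/\sqrt N+B\gamma/(Nm)^{1/4}\}\big)$, even if the rates are known.
\item[\rm (c)] If $L\geq 8N$, then $\mathcal E^*=\Omega\big(\min\{1,\ pL/\sqrt N\}\big)$, even if the learner is given $O$ and exact descriptions of all the states $\tilde\rho_{x_i}^P$.
\end{itemize}
In particular, $\mathcal E^*=\Theta(\min\{1,\eps\})$ if $L\geq8N$ or $m\leq N$.
\end{theorem}

The case $m\le N$ of the last sentence follows from (a), (b) and $\gamma\geq pL$.

As an illustration, take one-qubit depolarizing noise, fix $\Lambda=pL$, and let $L$ grow. For all $N$ and $m$, the optimal error is then of order
$$\min\Big\{1,\ \frac{B+\Lambda}{\sqrt N}+\frac{Be^{3\Lambda/2}}{(Nm)^{1/4}}\Big\}.$$
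So the two terms of~\eqref{eq:Beigi-rate} react differently to gate noise. Let $F$ be the probability that no error occurs when all rates equal $p$. In Theorem~\ref{thm:Beigi}, for large $D$, both terms carry a factor of about $F^{-1}$. For gate noise, the measurement term carries the factor $\gamma=F^{-2+\mathcal O(p)}$, and knowing the rates does not reduce it. The label term only gains the summand $pL/\sqrt N$, although there are $L$ unknown parameters. This summand is entirely due to ignorance of the rates; see Remark~\ref{rem:known}.

Finally, we ask whether a kernel method proper can attain these rates. Call a learner \emph{linear} if it chooses its tests, and then coefficients $\alpha_1,\dots,\alpha_N$, without looking at the labels, and outputs $\sum_i\alpha_iy_i$, possibly clipped to $[-1,1]$. Ridge regression is linear for every label-independent choice of the kernel and of $\lambda$, whatever error mitigation goes into the kernel.

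\begin{theorem}\label{thm:linear}
\begin{itemize}
\item[\rm (a)] For every $\lambda>0$ and $m\geq N/\lambda'^2$, some linear learner has error at most
$$\gamma\sqrt{\frac{8\lambda'\,\E\big[\bfy^T(K+\lambda I)^{-1}\bfy\big]}{N}},$$
where $K$ is the noiseless kernel matrix.
\item[\rm (b)] If $p\leq1/8$ and $N\leq e^{pL/8}/128$, then every linear learner has worst-case error at least $1/32$, for all $m$.
\end{itemize}
\end{theorem}

The learner in (a) simply adds noise, inserting the \emph{same} random pattern on both sides of each SWAP-test. This restores Theorem~\ref{thm:Beigi}, in expectation, with $\gamma$ in place of $1/(1-p)$. For $m\leq N$, the choice $\lambda=\sqrt{N/m}$ followed by clipping is optimal by Theorem~\ref{thm:main}. Part (b) shows that, however large $m$ is, no choice of kernel avoids a number of labels exponential in $pL$. For large $m$, the nonlinear learner of Theorem~\ref{thm:main} reaches any fixed error with $\mathcal O(B^2+(pL)^2)$ labels.

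\paragraph{Earlier work.} Noise inside the encoding is known to concentrate kernel values~\cite{Thanasilp+24}, and corrections based on a depolarizing model were proposed in~\cite{Hubregtsen+22}. Measurement costs of noiseless kernel methods are studied in~\cite{Gentinetta+24, GilFuster+26}.

Exponential lower bounds on the number of measurements in error mitigation appear in~\cite{Takagi+22, Tsubouchi+23, Quek+24}. In particular,~\cite{Takagi+22} shows that error cancellation is optimal for local dephasing within a class of unbiased protocols. Theorem~\ref{thm:main}(b) uses the same distinguishability principle, with a circuit that attains $\gamma$ exactly against all insertions.

Learning a combination of Pauli insertions from labelled circuits is an idea of Strikis et al.~\cite{Strikis+21}. Chen et al.~\cite{Chen+25} bound the number of training circuits needed to compete with the best combination of a given list of modified circuits. In both works the circuit and the observable are known. We are not aware of an earlier determination of the number of labels that unknown noise costs, or of a separation like Theorem~\ref{thm:linear}(b).

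\section{Proof of Theorem~\ref{thm:example}}

We use the fact that stochastic noise can rotate the leading eigenvector of a state, an effect studied by Koczor~\cite{Koczor21}. Let
$$\Pi=\tfrac12(I\otimes I+Z\otimes Z),\quad \bar X=\tfrac12(X\otimes X-Y\otimes Y),\quad \bar Z=\tfrac12(Z\otimes I+I\otimes Z).$$
These are the projection onto the span of $|00\rangle,|11\rangle$ and two Pauli operators on that span. The first gate prepares the pure state $\psi=\frac12\big(\Pi+(\bar X+\bar Z)/\sqrt2\big)$. With $t=1-p$, the noise turns it into
$$\tilde\psi=\frac14\big(I\otimes I+t^2Z\otimes Z\big)+\frac t{2\sqrt2}\big(t\bar X+\bar Z\big).$$
Define
$$U=\frac{t\bar X+\bar Z}{\sqrt{1+t^2}}+I-\Pi,\qquad O=\frac{\bar X-t\bar Z}{\sqrt{1+t^2}}.$$
Then $U$ is unitary, $O^2=\Pi$, $U\tilde\psi U^\dagger=\tilde\psi$ and $U^\dagger OU=-O$.

Let $x$ be a uniform bit and let the second gate be $U^x$. The noisy state is the same for both values of $x$, and it remains so after further noise. On the other hand,
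$$f(0)=-f(1)=\frac{p}{\sqrt{2(1+t^2)}}\geq\frac p2.$$
The output of the learner is independent of the test point, so its error is at least $p/2$. \hfill$\Box$

\section{Proof of Theorem~\ref{thm:main}}

We prove the lower bounds first. They use the following family of circuits. Let $Q\in G^L$ denote the random pattern of errors.

\begin{lemma}\label{lem:circuit}
For every function $u(x,P)$ with values in $[-1,1]$, there is an encoding with a one-qubit output such that, for $O=Z$,
$$f(x)=u(x,I),\qquad \tilde\rho_x^P=\tfrac12\big(I+\tilde u(x,P)Z\big),\qquad\text{where }\ \tilde u(x,P)=\E_Q\,u(x,PQ).$$
\end{lemma}

\begin{proof}
Start with $L$ maximally entangled states of $2w$ qubits each, and let location $l$ be one half of the $l$-th state. All channels but the last are trivial. Distinct patterns produce orthogonal states. So the last channel can measure the total pattern $P'=PQ$ and prepare $\frac12(I+u(x,P')Z)$.
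\end{proof}

\subsection*{Part (b)}

\emph{The label term.} Let $x$ be uniform on $\{1,\dots,2N\}$, and let the last channel discard its input and prepare $|x\rangle$. Let $O$ be diagonal with independent uniform entries $\pm t$, where $t=\min\{1,B/\sqrt{2N}\}$. With probability at least $1/2$ the test point differs from all training points. Its label is then independent of everything the learner sees. Hence the error is at least $t/2$.

\emph{The measurement term.} Let all rates equal $p$. Define $s:G\to\{\pm1\}$ by $s(I)=1$ and $s(A)=-1$ for $A\neq I$. Its mean is $\bar s=2/g-1$. Put
$$\varphi=\frac{s+c(s-\bar s)}{1+ac}.$$
Then $\varphi(I)=1$. For $A\neq I$ we have $|\varphi(A)|=(1+2c/g)/(1+ac)\leq1$, because $g\geq2$. Since $(1-p)c=p$, we also have
$$\E\,\varphi(AQ_l)=\frac{(1-p)s(A)+p(s(A)-\bar s)+p\bar s}{1+ac}=\frac{s(A)}{1+ac}.$$

Let $x$ be a uniform sign, let $n=\lfloor B^2/2\rfloor\geq B^2/4$, and let
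$$t=\frac12\min\Big\{1,\frac{\gamma\sqrt n}{(Nm)^{1/4}}\Big\},\qquad u(x,P)=tx\prod_l\varphi(P_l).$$
Take the circuit of Lemma~\ref{lem:circuit}, append a maximally mixed state of rank $n$ to its output, and let $O=Z\otimes I_n$. Then $\|O\|_2\leq B$, $f(x)=tx$, and
$$\tilde u(x,P)=\frac{tx}\gamma\prod_ls(P_l).$$
Thus the signal is attenuated by exactly $\gamma$, whichever pattern is inserted.

A SWAP-test on $\tilde\rho_x^P,\tilde\rho_{x'}^{P'}$ has mean $\big(1+\tilde u(x,P)\tilde u(x',P')\big)/2n$. Fix the training points, and compare the cases $x_{N+1}=1$ and $x_{N+1}=-1$. A test of $x_{N+1}$ against itself has the same law in both cases. So only the tests between $x_{N+1}$ and a training point matter, and there are at most $Nm$ of these. For each of them, the two means $\mu,\mu'$ lie in $[0,5/8]$ and differ by $t^2/(n\gamma^2)$. The relative entropy of the outcomes is thus at most
$$\frac{(\mu-\mu')^2}{1-\mu'^2}\leq\frac{2t^4}{n^2\gamma^4}\leq\frac1{8Nm}.$$
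By the chain rule, which allows adaptive choices, the two transcripts have relative entropy at most $1/8$. By Pinsker's inequality their total variation distance is at most $1/4$. As $|h-t|+|h+t|\geq2t$, the error is at least $3t/4$. The larger of the two bounds gives (b).

\subsection*{Part (c)}

We construct many noise models that have the same noisy states but different labels. Fix a nontrivial character $\chi:G\to\{\pm1\}$. For a set $S$ of locations let $\chi_S(P)=\prod_{l\in S}\chi(P_l)$. Then
\begin{align}\label{eq:character}
\E_Q\,\chi_S(PQ)=\chi_S(P)\prod_{l\in S}(1-p_l).
\end{align}
To keep both the rates and the labels bounded, we use the following result.

\begin{theorem} \emph{\cite{Vaaler79} (Vaaler's theorem)}
The intersection of $[-1,1]^{d}$ with any $n$-dimensional linear subspace of $\mathbb R^d$ has $n$-dimensional volume at least $2^n$.
\end{theorem}

Let $n$ be a power of two with $2N\leq n<4N$. Let $H$ be an $n\times n$ Hadamard matrix, so that $U=H/\sqrt n$ is orthogonal. Define
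$$\mathcal K=\{\theta\in\mathbb R^n:\ \|\theta\|_\infty\leq1,\ \|U\theta\|_\infty\leq1\}.$$
The map $\theta\mapsto(\theta,U\theta)$ multiplies lengths by $\sqrt2$ and sends $\mathcal K$ onto a central section of $[-1,1]^{2n}$. Hence $\mathcal K$ has volume at least $2^{n/2}$. Draw $\theta$ uniformly from $\mathcal K$ and let $z=U\theta$.

Since $L\geq2n$, we can form $2n$ disjoint blocks $(j,\pm)$, $1\le j\le n$, each of $k=\lfloor L/2n\rfloor\geq L/4n$ locations. Choose $\delta\in(0,1]$ so that
$$\tau:=\frac{\delta pk\sqrt n}2=\min\Big\{1,\frac{pk\sqrt n}2\Big\}\geq\min\Big\{1,\frac{pL}{16\sqrt N}\Big\}.$$
In block $(j,\pm)$ set $1-p_l=\exp\big(-\frac p2(1\pm\delta\theta_j)\big)$, and set $p_l=0$ outside the blocks. Then $0\leq p_l\leq p$.

Let $x$ be uniform on $\{1,\dots,n\}$, and let $S_x$ be the union over $j$ of the blocks $(j,H_{xj})$. We have
$$\prod_{l\in S_x}(1-p_l)=e^{-pkn/2-\tau z_x}.$$
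Apply Lemma~\ref{lem:circuit} to $u(x,P)=e^{\tau z_x-1}\chi_{S_x}(P)$, which is bounded by $1$ in absolute value. By~\eqref{eq:character},
$$f(x)=e^{\tau z_x-1},\qquad \tilde u(x,P)=e^{-1-pkn/2}\chi_{S_x}(P).$$
The noisy states do not depend on $\theta$, so only the labels carry information about it.

Fix the training points, and let $J$ be the set of their values, so that $|J|\leq n/2$. Let $\Ent$ denote differential entropy. The volume bound gives $\Ent(z)\geq\frac n2\log2$. Since $z_J\in[-1,1]^J$, we have $\Ent(z_J)\leq\frac n2\log2$. Therefore
\begin{align}\label{eq:entropy}
\sum_{x\notin J}\Ent(z_x\,|\,z_J)\geq\Ent(z)-\Ent(z_J)\geq0.
\end{align}

Clipping the output to $[e^{-\tau-1},e^{\tau-1}]$ does not increase the error. So we may write the output on test point $x$ as $e^{\tau\hat z_x-1}$, where $\hat z_x\in[-1,1]$ is a function of $z_J$ and of randomness independent of $z$. The Laplace distribution maximizes entropy for a given mean absolute value, whence
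$$\Ent(z_x\,|\,z_J)\leq\Ent(z_x-\hat z_x)\leq\log\big(2e\,\E|z_x-\hat z_x|\big).$$
By~\eqref{eq:entropy} and concavity of the logarithm, the average of $\E|z_x-\hat z_x|$ over $x\notin J$ is at least $1/(2e)$. The function $t\mapsto e^{\tau t-1}$ has derivative at least $\tau e^{-2}$ on $[-1,1]$, and the test point lies outside $J$ with probability at least $1/2$. The error, averaged over $\theta$, is therefore at least $\tau/(4e^3)$. This proves (c).

\subsection*{Part (a)}

If $\eps>1$ we output $0$, so assume that $\eps\leq1$. The plan is to draw random lists of guesses for the inverse of the noise. Each list contains a guess that is unbiased and has bounded variance. We compete with the good guess in each list, and average over the lists to reduce the variance.

The lists are an instance of Maurey's sampling argument~\cite{Pisier81}. The learner combines the Prod update of~\cite{CMS07} with gradient descent on a quadratic surrogate loss, in the manner of~\cite{EK16}. Online learning from unbiased kernel estimates appears in~\cite{CSS11}.

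\paragraph{Guessing the inverse.} Let $\mathcal T$ be the channel that applies a uniformly random element of $G$, and let $\Delta=\id-\mathcal T$. Then $\Delta^2=\Delta$, and the noise at location $l$ is $\id-p_l\Delta$. With $c_l=p_l/(1-p_l)\le c$, we have
\begin{align}\label{eq:compose}
(\id+b_l\Delta)(\id-p_l\Delta)=\id+(1-p_l)(b_l-c_l)\Delta.
\end{align}
For $b\in[0,\infty)^L$ define
$$q_b(P)=\prod_{l:\,P_l=I}\Big(1+b_l-\frac{b_l}g\Big)\prod_{l:\,P_l\neq I}\Big(-\frac{b_l}g\Big),\qquad \rho_x[b]=\sum_Pq_b(P)\,\tilde\rho_x^P.$$
The hermitian matrix $\rho_x[b]$ is the output of the circuit with the map~\eqref{eq:compose} at each location. Note that $|q_b(P)|$ is nondecreasing in every $b_l$, and that
$$\gamma_b:=\sum_P|q_b(P)|=\prod_l(1+ab_l).$$

Let $\xi=cL\leq2pL$ and $\kappa=64(1+\xi)$. A \emph{random list} is obtained by drawing independent Poisson variables $n_1,\dots,n_L$ of mean $\kappa c$, and setting
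$$\mathcal L=\big\{b:\ \kappa b_l\in\{0,1,\dots,n_l\}\text{ for all }l\big\},\qquad \bar b=(n_1,\dots,n_L)/\kappa.$$
This does not require knowledge of the rates.

\begin{lemma}\label{lem:list}
We have $\E\log|\mathcal L|\leq\kappa\xi$ and $\E\,\gamma_{\bar b}^4\leq3\gamma^4$. Moreover, for any rates $p_l\le p$ there is a random element $b^*\in\mathcal L$ such that, for every $x$,
$$\E\,\rho_x[b^*]=\rho_x,\qquad \E\,\big\|\rho_x[b^*]\big\|_2^2\leq2,\qquad \E\big[\tr\big(\rho_x[b^*]O\big)^2\big]\leq2.$$
Here the expectations are over both $\mathcal L$ and $b^*$.
\end{lemma}

\begin{proof}
The sum $X=\sum_ln_l$ is Poisson with mean $\kappa\xi$, and $\log|\mathcal L|=\sum_l\log(1+n_l)\leq X$.

Next let $a'=a/(1+ac)\leq2$ and $t=4a'/\kappa\leq8/\kappa$. Then
$$\frac{\gamma_{\bar b}^4}{\gamma^4}=\prod_l\big(1+a'(\bar b_l-c)\big)^4\leq e^{t(X-\kappa\xi)}.$$
The right side has mean $\exp\big(\kappa\xi(e^t-1-t)\big)\leq\exp(\kappa\xi t^2)\leq e$.

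Given $\mathcal L$, let the $\kappa b_l^*$ be independent binomial variables with parameters $n_l$ and $c_l/c$. Unconditionally, they are independent Poisson variables with means $\kappa c_l$. So the variables $\omega_l=(1-p_l)(b_l^*-c_l)$ are independent and centered, with variance at most $c/\kappa$. Expanding~\eqref{eq:compose} at every location gives
$$\rho_x[b^*]=\sum_{S\subseteq\{1,\dots,L\}}\Big(\prod_{l\in S}\omega_l\Big)A_S,$$
where $A_S$ is the output of the noiseless circuit with $\Delta$ placed at the locations in $S$. We have $A_\emptyset=\rho_x$, which gives the mean. Channels do not increase the trace norm and $\Delta$ at most doubles it, so $\|A_S\|_1\leq2^{|S|}$. This also bounds $\|A_S\|_2$ and $|\tr(A_SO)|$. The products $\prod_{l\in S}\omega_l$ are orthogonal random variables. Hence both second moments are at most $\sum_S(4c/\kappa)^{|S|}\leq e^{4\xi/\kappa}\leq2$.
\end{proof}

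\paragraph{The measurements.} Draw $R=\lceil\eps^{-2}\rceil$ independent lists $\mathcal L_r$, with largest elements $\bar b_r$. Write $\gamma_r=\gamma_{\bar b_r}$, and let $\pi_r=|q_{\bar b_r}|/\gamma_r$, a probability distribution on patterns.

For each pair $j<i$, repeat the following $m$ times. Choose $r$ uniformly, draw $P,P'$ independently from $\pi_r$, and run a SWAP-test on $\tilde\rho_{x_i}^P,\tilde\rho_{x_j}^{P'}$. For $b\in\mathcal L_r$ put
\begin{align}\label{eq:Khat}
\widehat K_{ij}^{r,b}=\frac Rm\sum_{\text{tests that chose }r}\frac{q_b(P)\,q_b(P')}{\pi_r(P)\,\pi_r(P')}\times\text{outcome}.
\end{align}
We have $|q_b|\leq\gamma_r\pi_r$. So, given the lists and the points, $\widehat K_{ij}^{r,b}$ has mean $\tr(\rho_{x_i}[b]\rho_{x_j}[b])$ and variance at most $R\gamma_r^4/m$.

\paragraph{The learner.} Let $\eta=B^2/(N\eps)$, and let $\clip$ denote truncation to the interval $[-1/(2\eps),1/(2\eps)]$. For $i=1,\dots,N$ and each $r$ and $b\in\mathcal L_r$, compute
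\begin{align*}
v_i^{r,b}&=-\eta\sum_{j<i}d_j^{r,b}\widehat K_{ij}^{r,b}, & \hat v_i^{r,b}&=\clip\big(v_i^{r,b}\big),\\
\mu_i^r(b)&\propto\prod_{j<i}\big(1-\eps s_j\hat v_j^{r,b}\big), & h_i&=\frac1R\sum_r\sum_{b\in\mathcal L_r}\mu_i^r(b)\,\hat v_i^{r,b},\\
s_i&=\text{sign}(h_i-y_i)\in\{\pm1\}, & d_i^{r,b}&=s_i+2\eps\hat v_i^{r,b}.
\end{align*}
Here $\mu_i^r$ is normalized to be a probability distribution on $\mathcal L_r$. Note that $|d_i^{r,b}|\leq2$, and that $h_i$ does not use $y_i$.

To predict, choose $i$ uniformly from $\{1,\dots,N\}$ and compute $h_i$ with the test point in place of $x_i$. The points are independent and identically distributed, so the error equals $\frac1N\sum_i\E|h_i-y_i|$.

\paragraph{The analysis.} Attach to the lists, independently, the elements $b_r^*$ of Lemma~\ref{lem:list}. They are used only in the analysis. Write $v_i^r,\hat v_i^r,d_i^r$ for the quantities above at $b=b_r^*$, and let
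$$\phi_i^r=\rho_{x_i}[b_r^*],\qquad o_i^r=\tr(\phi_i^rO),\qquad \Theta_i^r=-\eta\sum_{j<i}d_j^r\phi_j^r,\qquad \zeta_i^r=v_i^r-\tr(\phi_i^r\Theta_i^r).$$
We first fix $r$ and derive three deterministic inequalities.

The total unnormalized weight of $\mathcal L_r$ starts at $|\mathcal L_r|$. In round $i$ it is multiplied by $1-\eps s_i\sum_b\mu_i^r(b)\hat v_i^{r,b}$, and at the end it is at least the weight of $b_r^*$. Since $-t-t^2\leq\log(1-t)\leq-t$ for $|t|\leq1/2$, we obtain
\begin{align}\label{eq:prod}
\sum_is_i\sum_b\mu_i^r(b)\hat v_i^{r,b}\leq\frac{\log|\mathcal L_r|}\eps+\sum_i\ell_i(\hat v_i^r),\qquad\text{where }\ \ell_i(v)=s_iv+\eps v^2.
\end{align}

Next, $\ell_i$ is convex and $\ell_i'(\hat v_i^r)=d_i^r$. If $v_i^r>\hat v_i^r$ then $d_i^r=s_i+1\geq0$, and if $v_i^r<\hat v_i^r$ then $d_i^r=s_i-1\leq0$. Therefore
\begin{align}\label{eq:convex}
\ell_i(\hat v_i^r)-\ell_i(o_i^r)\leq d_i^r(\hat v_i^r-o_i^r)\leq d_i^r(v_i^r-o_i^r)=d_i^r\,\tr\big(\phi_i^r(\Theta_i^r-O)\big)+d_i^r\zeta_i^r.
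\end{align}

Finally, expanding $\|\Theta_{i+1}^r-O\|_2^2-\|\Theta_i^r-O\|_2^2$ and summing over $i$ gives
\begin{align}\label{eq:ogd}
\sum_id_i^r\,\tr\big(\phi_i^r(\Theta_i^r-O)\big)\leq\frac{B^2}{2\eta}+2\eta\sum_i\|\phi_i^r\|_2^2.
\end{align}

Combine~\eqref{eq:prod}--\eqref{eq:ogd}, average over $r$, and use $|h_i-y_i|=s_i(h_i-y_i)$. Because the sign $s_i$ is common to all lists, we get
\begin{align}\label{eq:total}
\sum_i|h_i-y_i|\leq{}&\frac{B^2}{2\eta}+\sum_i\Big|\frac1R\sum_ro_i^r-y_i\Big|+\sum_i\Big|\frac1R\sum_r\zeta_i^r\Big|\nonumber\\
&+\frac1R\sum_r\Big[\frac{\log|\mathcal L_r|}\eps+\sum_i\Big(\eps(o_i^r)^2+2\eta\|\phi_i^r\|_2^2+2\eps\hat v_i^r\zeta_i^r\Big)\Big].
\end{align}

It remains to take expectations. Given $x_i$, the $o_i^r$ are independent, with mean $y_i$ and second moment at most $2$. So $\E|\frac1R\sum_ro_i^r-y_i|\leq\sqrt{2/R}$.

Now condition on the points, the lists, the $b_r^*$, and the tests among $x_1,\dots,x_{i-1}$. Then $v_i^r-\zeta_i^r$ is fixed, and $\zeta_i^r$ is centered with variance at most $4\eta^2NR\gamma_r^4/m$. By~\eqref{eq:Khat}, the average $\frac1R\sum_rv_i^r$ is a sum of at most $Nm$ independent terms, one for each test. A test that chose $r$ contributes at most $2\eta\gamma_r^2/m$ in absolute value. So this average has variance at most $(4\eta^2N/m)\cdot\frac1R\sum_r\gamma_r^4$. With $\sigma^2=12\eta^2N\gamma^4/m$, Lemma~\ref{lem:list} yields
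$$\E(\zeta_i^r)^2\leq R\sigma^2,\qquad \E\Big|\frac1R\sum_r\zeta_i^r\Big|\leq\sigma.$$
Since $\zeta_i^r$ is conditionally centered and $\clip$ is $1$-Lipschitz,
$$\E[\hat v_i^r\zeta_i^r]=\E\Big[\big(\clip(v_i^r)-\clip(v_i^r-\zeta_i^r)\big)\zeta_i^r\Big]\leq R\sigma^2.$$

Inserting these bounds and Lemma~\ref{lem:list} into~\eqref{eq:total}, the error is at most
$$\frac{B^2}{2\eta N}+\sqrt{\frac2R}+\sigma+\frac{\kappa\xi}{\eps N}+2\eps+4\eta+2\eps R\sigma^2.$$
The first term equals $\eps/2$, and $\eps^{-2}\leq R\leq2\eps^{-2}$. The definition of $\eps$ gives
$$\eta\leq\eps,\qquad \kappa\xi\leq256(B+pL)^2\leq256N\eps^2,\qquad \sigma^2=\frac{12B^4\gamma^4}{Nm\eps^2}\leq12\eps^2.$$
Hence every term is $\mathcal O(\eps)$. \hfill$\Box$

\begin{remark}\label{rem:known}
If the rates are known, take $R=1$ and the list whose only element is $(c_1,\dots,c_L)$. The terms $\sqrt{2/R}$ and $\kappa\xi/(\eps N)$ disappear, and the proof works with $pL$ removed from $\eps$. So for known rates the bound in (b) is tight for all values of the parameters.
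\end{remark}

\section{Proof of Theorem~\ref{thm:linear}}

\subsection*{Part (a)}

Let $\pi=|q_{(c,\dots,c)}|/\gamma$, which the learner knows, and $q=q_{(c_1,\dots,c_L)}$, which it does not. By~\eqref{eq:compose} we have $\rho_x=\sum_Pq(P)\tilde\rho_x^P$. We also have $|q|\leq\gamma\pi$.

In each SWAP-test, draw one pattern from $\pi$ and insert it in both circuits. Let $\widehat K_{ij}$ be the average of the $m$ outcomes. It has variance at most $1/m$ and mean $\langle\Phi_{x_i},\Phi_{x_j}\rangle$, where
$$\Phi_x=\bigoplus_P\sqrt{\pi(P)}\,\tilde\rho_x^P,\qquad \|\Phi_x\|_2\leq1.$$
Fix the training points and let $\Theta$ attain the minimum in~\eqref{eq:ridge}. Put
$$W=\bigoplus_P\frac{q(P)}{\sqrt{\pi(P)}}\,\Theta,\qquad \delta_i=y_i-\tr(\rho_{x_i}\Theta).$$
Then $\langle W,\Phi_{x_i}\rangle=y_i-\delta_i$ and $\|W\|_2^2\leq\gamma^2\|\Theta\|_2^2$.

We use the least-mean-squares rule, and follow its analysis in~\cite{CLW96}. With $\eta=1/(2\lambda')$, let
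$$h_i=\eta\sum_{j<i}r_j\widehat K_{ij},\qquad r_i=y_i-h_i.$$
As before, predict with a uniformly random $i$ and the test point in place of $x_i$. This learner is linear.

Let $W_i=\eta\sum_{j<i}r_j\Phi_{x_j}$ and $\zeta_i=h_i-\langle W_i,\Phi_{x_i}\rangle$. Then $\langle W-W_i,\Phi_{x_i}\rangle=r_i+\zeta_i-\delta_i$, so
\begin{align*}
\|W_{i+1}-W\|_2^2-\|W_i-W\|_2^2&\leq-2\eta r_i(r_i+\zeta_i-\delta_i)+\eta^2r_i^2\\
&\leq-\eta(1-\eta)r_i^2+\eta(\zeta_i-\delta_i)^2.
\end{align*}
The tests of round $i$ are independent of $r_1,\dots,r_{i-1}$. Hence $\E\zeta_i=0$ and $\E\zeta_i^2\leq\frac{\eta^2}m\sum_j\E r_j^2$. Summing over $i$ gives
$$\Big(1-\eta-\frac{N\eta^2}m\Big)\sum_i\E r_i^2\leq\frac{\gamma^2\|\Theta\|_2^2}\eta+\sum_i\delta_i^2\leq2\lambda'\gamma^2\,\bfy^T(K+\lambda I)^{-1}\bfy.$$
The factor on the left is at least $1/4$. Averaging over the training points and applying the Cauchy--Schwarz inequality proves (a).

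\subsection*{Part (b)}

We use a dimension argument, as is customary for lower bounds on kernel methods~\cite{KMS20}. Let $M=64N$, so that $M\leq\frac12e^{pL/8}<e^{L/64}$. For two independent uniformly random sets $S,S'$ of locations, Hoeffding's inequality gives $\Pr[\,|S\setminus S'|<L/8\,]\leq e^{-L/32}$. By a union bound, there are sets $S_1,\dots,S_M$ with $|S_k\setminus S_j|\geq L/8$ for all $k\neq j$.

Let $x=(x^{(1)},\dots,x^{(M)})$ be uniform on $\{\pm1\}^M$. We define $M$ instances. In the $j$-th, the rate is $p$ on $S_j$ and $0$ elsewhere, and the encoding is that of Lemma~\ref{lem:circuit} with
$$u_j(x,P)=\frac12\sum_{k=1}^Mx^{(k)}(1-p)^{|S_k\setminus S_j|}\chi_{S_k}(P).$$
The terms with $k\neq j$ contribute at most $\frac12Me^{-pL/8}\leq\frac14$ in absolute value. Hence $|u_j|\leq1$, and the target function $f_j$ satisfies $x^{(j)}f_j(x)\geq1/4$. By~\eqref{eq:character},
$$\tilde u_j(x,P)=\frac12\sum_kx^{(k)}(1-p)^{|S_k|}\chi_{S_k}(P),$$
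which does not depend on $j$.

We may therefore run a linear learner on all $M$ instances with the same points, the same outcomes and the same coefficients $\alpha_i$. Its $M$ predictions, before clipping, form a vector in the space
$$V=\text{span}\big\{\big(f_1(x_i),\dots,f_M(x_i)\big):\ 1\leq i\leq N\big\}\subseteq\mathbb R^M.$$
This space is independent of the test point.

Since $\dim V\leq N$, the sets $\{j:v_j>0\}$ with $v\in V$ form a family of VC dimension at most $N$. By the Sauer--Shelah lemma there are at most $(eM/N)^N=(64e)^N$ of them. Regard each set as a sign vector. By Hoeffding's inequality, the test point differs from a fixed sign vector in fewer than $M/4$ coordinates with probability at most $e^{-M/8}=e^{-8N}$. As $(64e)^Ne^{-8N}\leq1/2$, with probability at least $1/2$ it differs from each of these vectors in at least $M/4$ coordinates.

In that event, the prediction is off by at least $1/4$ in at least $M/4$ instances, with or without clipping. So the error averaged over the $M$ instances is at least $1/32$. \hfill$\Box$

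\begin{remark}
Three questions remain open. First, when $L<8N$ and $m>N$, the term $pL/\sqrt N$ in Theorem~\ref{thm:main}(a) need not be optimal. Second, apart from Theorem~\ref{thm:example}, our hard circuits discard qubits and use large noiseless channels. Unitary encodings built from local gates may admit better rates. Third, Theorem~\ref{thm:main} counts only labels and measurements. Its learner handles lists of expected size at most $e^{\kappa\xi}=\exp\big(\mathcal O(1+(pL)^2)\big)$, and we do not know whether the same error can be reached in time polynomial in $N$, $m$ and $L$.
\end{remark}

\end{document}
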